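\documentclass{article}
\usepackage{fullpage,microtype,booktabs,amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eff}{\mathbf{R}}
\newcommand{\saf}{\mathbf{S}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\asafe}{a_{\mathsf{safe}}}
\newcommand{\ratio}{\mathcal{R}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\Cut}{\mathsf{Cut}}
\newcommand{\Cover}{\mathsf{Cover}}
\newcommand{\Scan}{\mathsf{Scan}}
\newcommand{\Blend}{\mathsf{Blend}}
\newcommand{\Refine}{\mathsf{Refine}}
\newcommand{\coda}{\textnormal{\textsc{coda}}}
\newcommand{\lcoda}{\textnormal{\textsc{l-coda}}}
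\newcommand{\scoda}{\textnormal{\textsc{s-coda}}}

\begin{document}

\title{Safe Linear Bandits with Few Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a safe linear bandit (SLB), a learner repeatedly picks a point of a domain in $\R^d$, and is charged in each round for its suboptimality and for its worst violation among $m$ unknown linear constraints. Standard methods measure every constraint in every round. We let the learner measure only $k$ of the $m+1$ responses, while still charging it for all of them. Cycling through the constraints gives regret and risk $\tO(d\sqrt{mT/k})$, and we show that this is optimal on nonconvex domains. On convex domains, the price of many constraints is only additive: for every $k\ge d$, the minimax rate is $\widetilde\Theta(\sqrt{(d^2+m/k)T})$. So $d$ sensors are as good as all of them, for up to $d^3$ constraints. Even one scalar measurement per round suffices for $\tO(\sqrt{(d^3+m)T})$. These bounds assume only feasibility. Given a safe action, the same rates hold with no violation of any constraint, up to the usual gap-to-margin factor. Our methods take polynomial time, and for fixed $k$ their long-run cost per round does not grow with $m$. The main tool is a recursion that averages coupled Gaussian exploration designs so that their violations fall on different constraints.
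\end{abstract}

\section{Introduction}

Systems that are tuned under safety limits often have many more limits than decision variables. A power network has a few set-points, but a voltage limit at every bus. A recommender has a few parameters, but an exposure requirement for every group of users. Checking a limit takes a meter reading, an assay or an audit, and it is rarely possible to check all of them after each decision. Even when readings are free, processing them is not.

The \emph{safe linear bandit} (SLB) is the basic model of such tuning. The learner plays actions $a_t$ from a convex set $\A\subset\R^d$, aiming at a maximiser $a_*$ of an unknown objective $\theta_*^\top a$ under $m$ unknown constraints $\Phi_*a\le\alpha$. It is judged by its
\[
\textit{regret, }\ \eff_T:=\sum_{t\le T}\bigl(\theta_*^\top(a_*-a_t)\bigr)_+,
\quad\text{and}\quad
\textit{risk, }\ \saf_T:=\sum_{t\le T}\Bigl(\max_i\,(\Phi_*a_t-\alpha)^i\Bigr)_+ .
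\]
Safety is demanded in one of two senses.
\begin{itemize}[nosep]
\item \emph{Soft enforcement} asks that both quantities grow slowly, with no prior information.
\item \emph{Hard enforcement} asks that $\saf_T=0$, given an action $\asafe$ that is known to be safe.
\end{itemize}

The number of constraints is a central obstacle in this problem. The optimistic method \textsc{doss} \cite{GCS24} solves $(2d)^{m+1}$ linear programs per round even after relaxation. Gangrade and Saligrama \cite{GS25} reduced this to $O(\log T)$ programs with their \textsc{colts} framework, which shares one random perturbation among all constraints and attains the rate $\tO(\sqrt{d^3T})$. This sharing works because all $m+1$ responses are measured in every round, so that every row has the same confidence ellipsoid.

We ask how much of this monitoring is needed. Our learner has $k$ \emph{sensors}: in each round it chooses $k$ of the $m+1$ responses, and sees only these. An unobserved violation still counts in full, and cannot be offset later. The obvious strategy repeats each action until every response has been read, which multiplies regret and risk by about $\sqrt{m/k}$. Since there are $md$ unknown parameters, this looks unavoidable. We show that it is unavoidable on general domains, but not on convex ones.

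\textbf{Contributions.} We develop \emph{COupled Design Averaging} (\coda), whose guarantees are governed by
\begin{equation}\label{eq:N}
N:=d^2+\frac{d^2\min(d,m)+m}{k}.
\end{equation}
Note that $N=\Theta(d^2+m/k)$ whenever $k\ge\min(d,m)$ or $m\ge d^3$, and that $N=O(d^3+m)$ for $k=1$.
\begin{itemize}[nosep]
\item \lcoda\ assumes only feasibility, and has regret and risk $\tO(\sqrt{NT})$ (Theorem~\ref{thm:soft}).
\item \scoda\ uses a safe action. It has zero risk, and regret $\ratio(\asafe)\cdot\tO(\sqrt{NT})$ plus a lower-order term (Theorem~\ref{thm:hard}). Here $\ratio$ is the gap-to-margin ratio defined in \S\ref{sec:defi}.
\item Lower bounds with $d^2+m/k$ in place of $N$ hold in both settings (Theorem~\ref{thm:lower}). On nonconvex domains the rate is instead $\Omega(d\sqrt{mT/k})$ (Theorem~\ref{thm:nonconvex}).
\end{itemize}
Table~\ref{tab:results} compares these results with prior methods. For example, if $m=d^3$, then $d$ sensors give the rate $d\sqrt T$ of an \emph{unconstrained} linear bandit, and one sensor gives the rate that \textsc{colts} obtains from all $d^3+1$. When $k<\min(d,m)$ and $m<d^3$, our bounds differ by a factor of up to $\tO(\sqrt{d/k})$, and we do not close this gap.

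\begin{table}[tb]
\caption{\footnotesize\textsc{SLBs with $k$ sensors.} Leading terms, without logarithms, where $\ratio=\ratio(\asafe)$. `Cycled' methods repeat each action $\lceil(m+1)/k\rceil$ times. \textsc{doss} is from \cite{GCS24}, and \textsc{r-colts} and \textsc{s-colts} are from \cite{GS25}. For $k\ge d$, $N=\Theta(d^2+m/k)$.}
\label{tab:results}
\centering\smallskip
\begin{tabular}{llccc}
\toprule
Method & Assumptions & Regret & Risk & Efficient\\
\midrule
Cycled \textsc{doss} & Feasibility & $\sqrt{d^2mT/k}$ & $\sqrt{d^2mT/k}$ & No\\
Cycled \textsc{r-colts} & Feasibility & $\sqrt{d^3mT/k}$ & $\sqrt{d^3mT/k}$ & Yes\\
\lcoda & Feasibility & $\sqrt{NT}$ & $\sqrt{NT}$ & Yes\\
Lower bound & Convex $\A$ & \multicolumn{2}{c}{$\max(\eff_T,\saf_T)\gtrsim\sqrt{(d^2+m/k)T}$} & \\
Lower bound & Nonconvex $\A$ & \multicolumn{2}{c}{$\saf_T\gtrsim\sqrt{d^2mT/k}$} & \\
\midrule
Cycled \textsc{s-colts} & Known $\asafe$ & $\ratio\sqrt{d^3mT/k}$ & $0$ & Yes\\
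\scoda & Known $\asafe$ & $\ratio\sqrt{NT}$ & $0$ & Yes\\
Lower bound & Known $\asafe$ & $\ratio\sqrt{(d^2+m/k)T}$ & $0$ & \\
\bottomrule
\end{tabular}
\end{table}

\textbf{Technical Innovations.} Within the budget $N$, the learner can estimate only about $d$ constraints to the target accuracy. It can check an action against all $m$ constraints at that accuracy only polylogarithmically often, whereas a cutting-plane method would check after each of its roughly $d$ cuts. Meanwhile, its exploratory actions must nearly satisfy constraints that it never estimates well. Two ideas resolve this.
\begin{enumerate}[label=\Alph*),nosep]
\item \emph{Averaging away violations.} If two points violate different constraints by at most $s$, then their midpoint violates every constraint by at most $s/2$. We apply this recursively. The recursion makes many checks, but most are made at points with large violations, which are cheap to detect. Every level of the recursion then has the same cost.
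\item \emph{Coupled Gaussian designs.} We run the recursion on Gaussian exploration distributions instead of points. Their light tails let a few draws vouch for all others. Averaging them with a \emph{shared} noise vector preserves their power to explore, which independent averaging would destroy. A recent theorem of Bizeul and Klartag \cite{BK25} ensures that restricting to Gaussians loses only logarithms.
\end{enumerate}

\subsection{Related Work}

\textbf{Safe Bandits.} Hard enforcement is studied in \cite{AAT19,MAAT21,PGBJ21,HTA24}, soft enforcement in \cite{GCS24}, and feasibility testing in \cite{GGSS24}. The closest work is \cite{GS25}, whose model we adopt apart from the limit on sensors. All of these observe every constraint in every round. Our passage from soft to hard enforcement uses the scaling towards $\asafe$ of \cite{HTA24,GS25}.

\textbf{Choosing What to Measure.} Separately evaluated constraints appear in Bayesian optimisation \cite{GSA14} and in best arm identification with finitely many arms \cite{CK25}. Sample complexities that are additive in the number of constraints are known for sublinear optimisation \cite{CHW12} and on-demand sampling \cite{HJZ22}, through stochastic primal-dual methods. These works judge only a final answer. The individual iterates of a primal-dual method may stay far from feasible, so its guarantee does not control $\saf_T$. We borrow the sampling of reweighted constraints from Clarkson \cite{Cla95}, exponential penalties from \cite{PST95}, and the treatment of the objective from level-set methods \cite{ABD19}.

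\textbf{Efficient Exploration.} Log-concave exploration distributions are used in \cite{HK16}, and Gaussian width is used as a design criterion in \cite{KJKJ20}. Without unknown constraints, Gopalan \cite{Gop26} attains regret $O(d\sqrt T)$ with one linear optimisation per round. Like us, that work controls estimation error by comparison with a Gaussian.

\section{Problem Definition and Background}\label{sec:defi}

\emph{Notation.} We write $\|x\|_\Sigma=\|\Sigma^{1/2}x\|$, and $|w|=\sum_iw_i$ for $w\ge0$. $G$ is a standard Gaussian vector. $C$ and $c$ denote sufficiently large and small universal constants.

\textbf{Setup.} The learner knows the compact convex set $\A$, the levels $\alpha\in\R^m$, the horizon $T$, a confidence parameter $\delta\in(0,1)$, and $k\in\{1,\dots,M\}$, where $M:=m+1$. The program $\max\{\theta_*^\top a:\Phi_*a\le\alpha,\ a\in\A\}$ is feasible, with value $v_*$. An action has gap $\Delta(a):=v_*-\theta_*^\top a$ and margin $\Gamma(a):=\min_i(\alpha-\Phi_*a)^i_+$, and we set $\ratio(a):=1+\Delta(a)/\Gamma(a)$. Our methods treat all responses as affine functions, so we may pass to the affine hull of $\A$ and assume that it has nonempty interior.

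\textbf{Play.} In round $t$, the learner picks $a_t\in\A$ and $I_t\subset\{0,\dots,m\}$ with $|I_t|\le k$. It observes $\theta_*^\top a_t+\nu_t^0$ if $0\in I_t$, and $\Phi_*^ia_t+\nu_t^i$ for each other $i\in I_t$. Reading the reward thus uses up a sensor, and $k=M$ is the usual SLB.

\textbf{Standard Assumptions.} The actions, $\theta_*$, and the rows $\Phi_*^i$ have norm at most one. Each $\nu_t^i$ is centred and $1$-subGaussian, given the past, $(a_t,I_t)$, and all randomness drawn by the learner so far. We put
\[
\Lambda:=\log(10MdT/\delta),\qquad \xi:=\delta/(10T),\qquad \kappa:=4\sqrt\Lambda,
\]
and $\tO$ hides only constants and powers of $\Lambda$.

\textbf{Background on Convex Bodies.} Let $P\subset\R^d$ be a convex body whose uniform law has mean zero and identity covariance, and let $\|x\|_P:=\inf\{t\ge0:x\in tP\}$. Then $P$ contains the unit ball, and
\begin{equation}\label{eq:MM}
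\E\|G\|_P\le C_1\log(2d),\qquad \E\sup_{x\in P}G^\top x\le C_1d\log^2(2d)
\end{equation}
for a universal $C_1\ge1$. This is \cite[Corollary 1.7, with equations (10) and (11)]{BK25}. The second bound is due to E.~Milman \cite{Mil15}. We use (\ref{eq:MM}) only through the following consequence (\S\ref{app:designs}).

\begin{lemma}\label{lem:geometry}
Let $W_d:=60C_1^2d\log^3(2d)$. Every convex body $P$ admits a pair $\Fit(P)=(\mu,\Sigma)$, $\Sigma\succ0$, with
\[
\mathbb P(\mu+\Sigma^{1/2}G\in P)\ge0.9\quad\text{and}\quad\E\sup_{x,y\in P}G^\top\Sigma^{-1/2}(x-y)\le W_d .
\]
It can be formed from constant-accuracy estimates of the mean and covariance of the uniform law on $P$.
\end{lemma}

\section{The Coupled Design Averaging Approach}\label{sec:coda}

We begin with a feasibility problem. There are $M$ unknown affine \emph{rows} $g_0,\dots,g_m$, with slopes $\phi_i$ of norm at most one, and in each round we read $k$ of them with noise at the action played. Let $f:=\max_ig_i$, and assume $f\le2$ on $\A$. We want either to find a point where $f$ is small, or to conclude that $\min_\A f>0$.

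Each action will come with a \emph{ceiling} $u_t$, which the learner knows before playing, and which satisfies $f(a_t)\le u_t$ with high probability. We measure the cost of a stretch of play by $U_p:=\sum_tu_t^p$ for $p\in\{1,2\}$. Soft enforcement needs only $U_1$.

\subsection{Designs and Their Averages}

A \emph{design} is a pair $q=(\mu,\Sigma)$ with $\mu\in\A$ and $\Sigma\succ0$. A \emph{draw} from $q$ is the point $\mu+\Sigma^{1/2}G/\kappa$. If a draw falls outside $\A$, we play $\mu$ instead. The probability of this is the \emph{leak} of $q$. The \emph{spread} of row $i$, and the \emph{width} of a set $P$, are
\[
\sigma_i(q):=\|\phi_i\|_\Sigma,\qquad W(q,P):=\E\sup_{x,y\in P}G^\top\Sigma^{-1/2}(x-y).
\]
About $W(q,P)^2/\eta^2$ draws determine a row to accuracy $\eta$ on all of $P$. We therefore seek designs with small width, for which $g_i(\mu)+\sigma_i(q)$ is small for every $i$. The design $\Fit(P)$ achieves the latter \emph{on average} over the rows, as measured by the \emph{excess} of a weight vector $w\ge0$,
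\[
\Ex_P(w):=\sup_{x\in P}\sum_iw_i\,g_i(x)_+ .
\]
The excess is subadditive in $w$. Both excess and width can only decrease when $P$ shrinks.

\begin{lemma}\label{lem:fit}
Let $P\subset\A$ be a convex body, and $q=(\mu,\Sigma)=\Fit(P)$. Then $\mu\in P$, the leak of $q$ is at most $e^{-4\Lambda}$, and for all $i$ and all $w\ge0$,
\[
g_i(\mu)+\sigma_i(q)\le\sup_Pg_i,\qquad \sum_iw_i\bigl(g_i(\mu)+\sigma_i(q)\bigr)_+\le20\,\Ex_P(w).
\]
\end{lemma}

To average two designs, diagonalise them simultaneously: write $\Sigma_j=BD_j^2B^\top$, with $B$ invertible and $D_1,D_2$ positive diagonal. Define
\[
q_1\oplus q_2:=\Bigl(\tfrac12(\mu_1+\mu_2),\ \tfrac14B(D_1+D_2)^2B^\top\Bigr).
\]
A draw from $q_1\oplus q_2$ is distributed as the midpoint of the points $\mu_j+BD_jG/\kappa$, driven by the same $G$.

\begin{lemma}\label{lem:average}
Let $q=q_1\oplus q_2$. Then $\sigma_i(q)\le\frac12(\sigma_i(q_1)+\sigma_i(q_2))$ for all $i$, and $W(q,P)\le\frac12(W(q_1,P)+W(q_2,P))$ for all $P$. The leak of $q$ is at most the sum of the two leaks.
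\end{lemma}

The method maintains a convex body $P\subset\A$ of surviving actions, and a design that explores it.

\begin{definition}
The pair $(P,q)$, with $q=(\mu,\Sigma)$, is \emph{$\eps$-certified} if $g_i(\mu)+\sigma_i(q)/2\le\eps$ for all $i$, $f\le d\eps$ on $P$, $W(q,P)\le W_d$, and the leak of $q$ is at most $\xi$.
\end{definition}

The pair $(\A,\Fit(\A))$ is $2$-certified, and shrinking $P$ preserves certification. The task is to halve $\eps$.

\subsection{Three Measurement Routines}

Fix an $\eps$-certified pair $(P,q)$ with $q=(\mu,\Sigma)$ and $\eps\le2$. Set
\[
s_0:=\min(2,d\eps/2),\qquad L:=\lceil\log_2(2s_0\Lambda/\eps)\rceil,\qquad s_\ell:=2^{-\ell}s_0,\qquad \beta:=\frac{s_L}{120(L+1)} .
\]
Then $2\le2^L\le2d\Lambda$ and $\eps/4<s_L\Lambda\le\eps/2$. For $0\le\ell\le L$, the \emph{violation} of row $i$ by a design $q'=(\mu',\Sigma')$ is
\[
v_i^\ell(q'):=\bigl(g_i(\mu')+b_\ell\,\sigma_i(q')\bigr)_+,\qquad b_\ell:=1-\frac{\ell}{2L}.
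\]
The slow decrease of $b_\ell$ from $1$ to $1/2$ absorbs relative errors in estimated spreads. The routines below modify $P$ in place.

\textbf{$\Cut(I,\eta)$ learns the rows in $I$ to accuracy $\eta\le2$.} Fix any $x_0\in P$, and split $I$ into $\lceil|I|/k\rceil$ groups of size at most $k$. For each group, generate $n=\lceil C\kappa^2W_d^2\Lambda/\eta^2\rceil$ Gaussians $G_j$, and play both points $\mu\pm\Sigma^{1/2}G_j/\kappa$, with ceiling $\eps$. Regress the half-differences of the readings on $\Sigma^{1/2}G_j/\kappa$ to get slopes $\hat\phi_i$. Then play $x_0$ for $\lceil C\Lambda/\eta^2\rceil$ rounds, with ceiling $d\eps$, to get average readings $\bar g_i$. Finally, intersect $P$ with the halfspaces
\[
\{x:\bar g_i+\hat\phi_i^\top(x-x_0)\le2\eta/3\},\qquad i\in I .
\]
If $P$ now has empty interior, the whole run halts and reports \emph{infeasible}.

\textbf{$\Cover(w)$ makes the excess of $w$ small.} If $|w|s_0\le\beta$, do nothing. Otherwise let $\eta_j:=2^{j-1}\beta/|w|$, and let $J$ be the least index with $\eta_J\ge s_0$. For $j=0,\dots,J-1$, put $p_j:=2^{-j}/(2J)$, sample $\lceil Cp_j^{-1}(d\log(2/p_j)+\Lambda)\rceil$ rows independently from $w/|w|$, and call $\Cut$ on the set of sampled rows with accuracy $\eta_j$. Thus few rows are learned finely, and many coarsely.

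\textbf{$\Scan(q',\ell)$ checks a design against all rows.} Take $n=\lceil CL^2\Lambda\rceil$ draws $x_j$ from $q'$, and let $\tau:=s_{\ell-1}/(6\kappa L)$. At $\mu'$ and at each $x_j$, read every row $\lceil C\Lambda/\tau^2\rceil$ times, with ceiling $s_{\ell-1}\Lambda$. Denote the averages by $\bar g_i(\cdot)$, and return
\[
\hat v_i:=\Bigl(\bar g_i(\mu')+\frac{b_\ell+b_{\ell-1}}2\,\hat\sigma_i-\frac{s_{\ell-1}}{2L}\Bigr)_+,
\qquad\text{where}\qquad
\hat\sigma_i^2:=\frac{\kappa^2}n\sum_j\bigl(\bar g_i(x_j)-\bar g_i(\mu')\bigr)^2 .
\]

\begin{lemma}\label{lem:routines}
With probability at least $1-\delta/2$, the following hold for all calls in the first $T$ rounds that are made while $(P,q)$ is $\eps$-certified.
\begin{enumerate}[label=(\alph*),nosep]
\item After $\Cut(I,\eta)$, $g_i\le\eta$ on $P$ for all $i\in I$. The call removes no point with $f\le\eta/3$, and has $U_p=\tO((1+|I|/k)d^2\eps^p/\eta^2)$.
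\item If $f\le s_0$ on $P$ and $|w|\le1$, then after $\Cover(w)$, $\Ex_P(w)\le\beta$. The call has $U_p=\tO(N|w|^2\eps^{p-2})$.
\item $\Scan(q',\ell)$ returns $\hat v$ with $v_i^\ell(q')-s_{\ell-1}/L\le\hat v_i\le v_i^{\ell-1}(q')$ for all $i$. It has $U_p=\tO((1+m/k)s_{\ell-1}^{p-2})$.
\item Every draw $x$ from a design $q'$ of leak at most $\xi$ lies in $\A$, and has $g_i(x)\le g_i(\mu')+\sigma_i(q')/2$ for all $i$.
\end{enumerate}
\end{lemma}

We call this the \emph{good event}. Observe that the cost of a scan involves no power of $d$.

\subsection{The Averaging Recursion}

\begin{algorithm}[tb]
\caption{Coupled Design Averaging ($\coda(\eps_*)$)}\label{alg:coda}
\begin{algorithmic}[1]
\State $P\gets\A$, $q\gets\Fit(\A)$, $\eps\gets2$.
\While{$\eps>\eps_*$} $q\gets\Refine(q,\eps)$, $\eps\gets\eps/2$. \EndWhile
\State \Return the centre $\mu$ of $q$.
\Statex
\Function{$\Refine$}{$q,\eps$}\Comment{all cuts below explore with this $q$}
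\If{$s_0<2$} $\Cut(\{0,\dots,m\},s_0)$. \EndIf
\State $w\gets(1/M,\dots,1/M)$, and call $\Cover(w)$.
\State \Return $\Blend(L,w)$.
\EndFunction
\Statex
\Function{$\Blend$}{$\ell,w$}
\If{$\ell=0$} \Return $\Fit(P)$. \EndIf
\State $q_1\gets\Blend(\ell-1,w)$.
\State $\hat v\gets\Scan(q_1,\ell)$, and $w_i'\gets w_i\exp(\hat v_i/s_{\ell-1})$ for all $i$.
\State $\Cover(w'-w)$.
\State $q_2\gets\Blend(\ell-1,w')$.
\State \Return $q_1\oplus q_2$.
\EndFunction
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:coda} assembles the routines. The function $\Blend$ builds a design $q_1$, finds the rows that it violates, and raises their weights. It then builds a design $q_2$ that respects the new weights, and averages the two. Only the \emph{increment} $w'-w$ needs to be covered, and deep in the recursion this increment is tiny. The following invariant makes this precise (\S\ref{app:recursion}).

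\begin{lemma}\label{lem:blend}
Assume the good event. Suppose that $\Blend(\ell,w)$ is called with $(P,q)$ $\eps$-certified, $f\le s_0$ on $P$, $\min_iw_i\ge1/M$, and $\Ex_P(w)\le(L-\ell+1)\beta$. Then all ceilings used in the call are valid. If it returns a design $q'$, then
\begin{equation}\label{eq:invariant}
\sum_iw_i\Bigl(e^{v_i^\ell(q')/s_\ell}-1\Bigr)\le\gamma_\ell:=2^{\ell-L}e^{\ell/L-1}\le1,
\end{equation}
and so $\max_iv_i^\ell(q')\le s_\ell\Lambda$. Moreover, $q'$ has leak at most $2^\ell e^{-4\Lambda}$, and $W(q',P)\le W_d$ for the final $P$. If $\ell\ge1$, then $|w'-w|\le\gamma_{\ell-1}$.
\end{lemma}

\textbf{Why the costs add.} Level $\ell$ of the recursion has $2^{L-\ell}=s_\ell/s_L$ nodes. A scan at this level lasts about $m/(ks_\ell^2)$ rounds, each with violation about $s_\ell$. Every level therefore spends about $m/(k\eps)$ on scans. Covering costs are quadratic in $|w'-w|\le2^{\ell-L}$, so they decay geometrically away from the root, and sum to about $N/\eps$.

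\begin{lemma}\label{lem:coda}
Let $\eps_*\ge1/(4\sqrt T)$. On the good event, $\coda(\eps_*)$ either returns $a\in\A$ with $f(a)\le\eps_*$, or reports infeasible, in which case $\min_\A f>0$. Its ceilings are valid and exceed $\eps_*/2$, and
\[
U_1=\tO(N/\eps_*),\qquad U_2=\tO(N+dm/k).
\]
The claims on ceilings also hold if the run is interrupted by the horizon.
\end{lemma}

\section{Soft Constraint Enforcement via Level-CODA}\label{sec:soft}

We handle the objective by turning it into a row. For a level $v\le1$, define
\[
f_v(a):=\max\Bigl(v-\theta_*^\top a,\ \max_i(\Phi_*a-\alpha)^i\Bigr),\qquad h(v):=\min_{a\in\A}f_v(a).
\]
If $v\ge v_*$, then $f_v(a)$ bounds both the gap and the violation of $a$. We cannot locate $v_*$ by bisection, since a long run at a level well below $v_*$ could incur large regret. We instead approach $v_*$ from above. The function $h$ is convex, and is positive exactly when $v>v_*$. So if $h(v)\le\eps$ and $h(v-D)>\eps/2$, then $h(v-2D)>0$, and the step $D$ can be doubled without overshooting. This gives Algorithm~\ref{alg:lcoda}.

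\begin{algorithm}[htb]
\caption{Level-\coda\ (\lcoda)}\label{alg:lcoda}
\begin{algorithmic}[1]
\State $v\gets1$, $\eps\gets2$, and let $a$ be any point of $\A$.
\While{$\eps>\sqrt{N/T}$}
\For{$D=0,\ \eps/2,\ \eps,\ 2\eps,\ 4\eps,\dots$}
\State Run $\coda(\eps/4)$ afresh on the $M$ rows of $f_{v-D}-\eps/2$, adding $\eps/2$ to each of its ceilings.
\If{it returns a point} call this point $a$, and leave the inner loop. \EndIf
\EndFor
\State $v\gets v-D$, $\eps\gets3\eps/4$.
\EndWhile
\State Play $a$ in all remaining rounds, with ceiling $\eps$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:soft}
For every $k\ge1$ and every feasible instance, with probability at least $1-\delta/2$, the actions and ceilings of \lcoda\ satisfy $\Delta(a_t)\le u_t$ and $\max_i(\Phi_*a_t-\alpha)^i\le u_t$ for all $t\le T$, and
\[
\max(\eff_T,\saf_T)\le\sum_{t\le T}u_t=\tO\bigl(\sqrt{NT}\bigr),\qquad\sum_{t\le T}u_t^2=\tO(N+dm/k).
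\]
\end{theorem}

\textbf{Comparison to Prior Results.} Like the bound for \textsc{r-colts}, this one needs no Slater condition, and involves no instance-dependent quantity. For $k=1$ and $m\le d^3$, it matches the guarantee that \textsc{r-colts} has under full feedback. For $k\ge\min(d,m)$ and $m\le kd^2$, it improves on that guarantee by $\sqrt d$.

\textbf{Computational Aspects.} Suppose that $\A$ is given by a separation oracle, and contains a ball of known radius $r$. Draws and regressions take $O(d^2+kd)$ amortised operations per round. The remaining work consists of $\tO(d)$ calls to $\Fit$, weight updates, and searches for a point of $P$, \emph{over the entire horizon}. The set $P$ is always $\A$ intersected with $\tO(m+d^2)$ halfspaces, and random walks estimate its mean and covariance in polynomial time \cite{KLS97}. When $\min f\le0$, $P$ contains a ball of radius $r/\tO(\sqrt T)$ (\S\ref{app:recursion}), so we may report infeasible as soon as the ellipsoid method rules out such a ball. The total time is thus
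\[
O\bigl((d^2+kd)T\bigr)+m\cdot\mathrm{poly}\bigl(d,\Lambda,\log(1/r)\bigr).
\]
In contrast, \textsc{colts} solves a program with $m$ constraints in every round.

\section{Hard Constraint Enforcement via Scaling-CODA}\label{sec:hard}

Now suppose that we are given $\asafe$, with $\Gamma(\asafe)>0$. As in \cite{GS25}, we assume a known $\Gamma_0\in[\Gamma(\asafe)/2,\Gamma(\asafe)]$. Their procedure for finding it plays only $\asafe$. With $k$ sensors it lasts $\tO((1+m/k)/\Gamma(\asafe)^2)$ rounds, which does not affect the bound below.

Because ceilings are known in advance, we know how far to scale an action towards $\asafe$ without reading any constraint. The method \scoda\ runs \lcoda\ as a simulation. When \lcoda\ requests an action $x$ with ceiling $u$ and sensors $I$, set
\[
\rho:=\Gamma_0/(\Gamma_0+u),\qquad n:=\lceil3/\rho^2\rceil,
\]
and do the following for $j=1,\dots,n$, reading $I$ each time.
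\begin{enumerate}[nosep]
\item Play $\rho x+(1-\rho)\asafe$, and record the readings $Y_j$.
\item With probability $1-\rho$, also play $\asafe$ and record the readings $Y_j'$. Otherwise set $Y_j'=0$.
\end{enumerate}
Then give $(n\rho)^{-1}\sum_j(Y_j-Y_j')$ to \lcoda\ as its feedback. The second step cancels the contribution of $\asafe$ in expectation, and is rarely taken once $u$ is small.

\begin{theorem}\label{thm:hard}
For every $k\ge1$, with probability at least $1-\delta$, \scoda\ satisfies
\[
\saf_T=0\quad\text{and}\quad\eff_T=\ratio(\asafe)\cdot\tO\Bigl(\sqrt{NT}+\frac{N+dm/k}{\Gamma(\asafe)}\Bigr).
\]
\end{theorem}

In particular, a learner that sees one noisy number per round can keep all $m$ constraints satisfied in every round, at a leading cost that is additive in $m$.

\section{Lower Bounds and the Role of Convexity}\label{sec:lower}

The results of this section use independent standard Gaussian noise, and are proved in \S\ref{app:lower}. The first shows that Theorems~\ref{thm:soft} and~\ref{thm:hard} have optimal leading terms, up to logarithms, if $k\ge\min(d,m)$ or $m\ge d^3$.

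\begin{theorem}\label{thm:lower}
Let $N_0:=d^2+m/k$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $T\ge N_0$, every method has $\E\max(\eff_T,\saf_T)\ge c\sqrt{N_0T}$ on some feasible instance over the unit ball.
\item Let $0<\Gamma\le1/10$ and $T\ge N_0/\Gamma^2$. There is a family of instances on one convex domain, all with $\asafe=0$, margin $\Gamma$ and $\ratio(0)\le1/\Gamma$, with the following property. Every method with $\mathbb P(\saf_T=0)\ge0.9$ on all of them has $\E\eff_T\ge c\,\Gamma^{-1}\sqrt{N_0T}$ on one of them.
\end{enumerate}
\end{theorem}

Under full feedback, convexity plays no part in the minimax rate of soft enforcement, since the optimism argument behind the $\tO(d\sqrt T)$ bound of \cite{GCS24} applies to any compact domain. With few sensors it is decisive: without it, the cycling strategy cannot be improved.

\begin{theorem}\label{thm:nonconvex}
Let $d\ge C$, $40\le m\le e^{cd}$, and $T\ge d^2m/k$. There is a finite domain on which every method has $\E\saf_T\ge c\,d\sqrt{mT/k}$ for some feasible instance.
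\end{theorem}

\section{Discussion}

On a convex domain, a safe learner need not learn most of its constraints accurately. It is enough to learn about $d$ of them, and to check the others at a cost that involves no power of the dimension. Averaging is what makes these checks sufficient, and Theorem~\ref{thm:nonconvex} shows that the saving can vanish when averaging is not allowed.

The main question left open is the rate with very few sensors and moderately many constraints. For $k=1$ and $m=d$, it lies between $d\sqrt T$ and $d^{3/2}\sqrt T$. Our method pays the larger amount because each cut is made valid on all of $P$, and avoiding this seems to need a different analysis. We have also not optimised logarithmic factors. They are large, and a practical version of \coda\ remains to be found. Finally, our designs are tied to a fixed domain, so contextual problems with few sensors need further ideas.

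\appendix

\section{Basic Tools}

\begin{enumerate}[label=(T\arabic*),itemsep=2pt]
\item If $\Sigma\preceq\Sigma'$ and $F$ is convex, then $\E F(\Sigma^{1/2}G)\le\E F(\Sigma'^{1/2}G)$. This follows by adding an independent Gaussian of covariance $\Sigma'-\Sigma$ and using Jensen's inequality.
\item A $1$-Lipschitz function of $G$ exceeds its median by more than $t$ with probability at most $e^{-t^2/2}$. If $t\le1$ and $n\ge C(d+\log(1/\xi'))/t^2$, then $\|n^{-1}\sum_{j\le n}G_jG_j^\top-I\|\le t$ with probability at least $1-\xi'$ \cite[\S5.2, \S4.6]{Ver18}.
\item (Talagrand's comparison inequality \cite[\S8.6]{Ver18}.) Let $\E e^{y^\top\zeta}\le e^{\|y\|^2/2}$ for all $y$, and let $Z=-Z$ be bounded. With probability at least $1-2e^{-t^2}$, $\sup_{z\in Z}\zeta^\top z\le C(1+t)\,\E\sup_{z\in Z}G^\top z$. Here we used that the radius of $Z$ is at most $\sqrt{\pi/2}$ times its Gaussian width.
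\item Consider a family of sets with VC dimension at most $V$, and $n$ independent samples from a law. If $n\ge Cp^{-1}(V\log(2/p)+\log(1/\xi'))$, then with probability at least $1-\xi'$, every set of measure at least $p$ contains a sample \cite{HW87,BEHW89}. For any $n$, the largest difference between the empirical and true measures of a set has expectation at most $C\sqrt{V/n}$ \cite[\S8.3]{Ver18}.
\end{enumerate}

\section{The Analysis of Designs}\label{app:designs}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Both conclusions are affine invariant, so assume that the uniform law on $P$ has mean zero and identity covariance. Let $\lambda=20C_1\log(2d)$. Take any $\mu$ with $\|\mu\|\le1/2$, and any $\Sigma$ with $I/2\preceq\lambda^2\Sigma\preceq I$. Since $P$ contains the unit ball, $\|\mu\|_P\le1/2$. By (T1) and (\ref{eq:MM}), $\E\|\Sigma^{1/2}G\|_P\le1/20$. Markov's inequality gives $\|\Sigma^{1/2}G\|_P\le1/2$ with probability at least $0.9$, and then $\mu+\Sigma^{1/2}G\in P$. Finally, $\Sigma^{-1}\preceq2\lambda^2I$, so (T1) and (\ref{eq:MM}) bound the width by $2\sqrt2\,\lambda C_1d\log^2(2d)\le W_d$.
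\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
The set $K=\Sigma^{-1/2}(P-\mu)$ has Gaussian measure at least $0.9$. It contains the unit ball, since otherwise it would miss a halfspace of measure at least $\mathbb P(G_1\ge1)>0.15$. Hence $\mu\in P$, and maximising $g_i$ over the corresponding ellipsoid gives $g_i(\mu)+\sigma_i(q)\le\sup_Pg_i$. It also follows that $\|\cdot\|_K$ is $1$-Lipschitz. The median of $\|G\|_K$ is at most one, so by (T2) the leak is at most $\mathbb P(\|G\|_K>\kappa)\le e^{-(\kappa-1)^2/2}\le e^{-4\Lambda}$.

Now let $X=\mu+\Sigma^{1/2}G$. With probability at least $0.15-0.1=1/20$, both $X\in P$ and $g_i(X)\ge g_i(\mu)+\sigma_i(q)$. Therefore $(g_i(\mu)+\sigma_i(q))_+\le20\,\E[\mathbf 1\{X\in P\}g_i(X)_+]$. Multiply by $w_i$ and sum over $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
Let $D=(D_1+D_2)/2$. We have $\sigma_i(q)=\|DB^\top\phi_i\|$, so the first claim is the triangle inequality. A draw from $q$ is the midpoint of coupled draws from $q_1$ and $q_2$, and $\A$ is convex, which bounds the leak.

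For the width, let $F(z)=\sup_{x,y\in P}z^\top B^{-1}(x-y)$, a convex function. By comparing covariances, $W(q,P)=\E F(D^{-1}G)$ and $W(q_j,P)=\E F(D_j^{-1}G)$. Let $H=(D_1^{-1}+D_2^{-1})/2$. Entrywise, $D^{-1}\le H$. Both matrices are positive diagonal, so $D^{-2}\preceq H^2$. By (T1) and convexity,
\[
\E F(D^{-1}G)\le\E F(HG)\le\tfrac12\E F(D_1^{-1}G)+\tfrac12\E F(D_2^{-1}G).\qedhere
\]
\end{proof}

\section{The Analysis of CODA}\label{app:recursion}

\begin{proof}[Proof of Lemma~\ref{lem:routines}]
We bound the probability of each kind of failure, conditionally on the past.

(a) Fix a group and a row $i$ in it. By (T2), $V=\sum_jG_jG_j^\top\succeq nI/2$, except with probability $\xi/(3M)$. Condition on the $G_j$, which are all generated before the group is played. The $j$th half-difference is $\phi_i^\top\Sigma^{1/2}G_j/\kappa+\nu_j$, where $\nu_j$ is centred and $1$-subGaussian given everything before the $j$th pair of plays. Thus
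\[
\hat\phi_i-\phi_i=\kappa\Sigma^{-1/2}\zeta,\quad\text{where}\quad\zeta=V^{-1}\sum_jG_j\nu_j\quad\text{and}\quad\E e^{y^\top\zeta}\le e^{y^\top V^{-1}y/2}\le e^{\|y\|^2/n}.
\]
Apply (T3) to $Z=\Sigma^{-1/2}(P-P)$, whose Gaussian width is at most $W_d$. Except with probability $\xi/(3M)$,
\[
\sup_{x\in P}|(\hat\phi_i-\phi_i)^\top(x-x_0)|\le C'\kappa W_d\sqrt{\Lambda/n}\le\eta/6 .
\]
Also $|\bar g_i-g_i(x_0)|\le\eta/6$, except with probability $\xi/(3M)$. So, except with probability $\xi$, every estimated row is within $\eta/3$ of the truth throughout $P$. Both claims about the cut follow. Each group takes $\tO(d^2/\eta^2)$ rounds with ceiling $\eps$ and $\tO(1/\eta^2)$ rounds with ceiling $d\eps$, which gives the cost for $p\le2$.

(b) The case $|w|s_0\le\beta$ is immediate. Otherwise, let $\pi=w/|w|$. Identify row $i$ with $(\phi_i,g_i(0))\in\R^{d+1}$. The sets $\{i:g_i(x)>\eta_j\}$, for $x\in\R^d$, are traces of halfspaces, and so have VC dimension at most $d+2$. By (T4), except with probability $\xi$, the $j$th sample meets every such set of measure at least $p_j$. By (a), after the $j$th cut no sampled row exceeds $\eta_j$ anywhere on $P$. Hence $\pi\{i:g_i(x)>\eta_j\}\le p_j$ for every $x\in P$. Since $g_i\le s_0\le\eta_J$ on $P$, every $x$ in the final $P$ satisfies
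\[
\sum_i\pi_i\,g_i(x)_+\le\eta_0+\sum_{j<J}\eta_{j+1}p_j=\beta/|w| .
\]
For the cost, $|w|\le1$ gives $2^J=\tO(d)$, so the $j$th sample has $\tO(\min(2^jd,M))$ distinct rows. By (a),
\[
U_p=\sum_{j<J}\tO\Bigl(\Bigl(1+\frac{2^j\min(d,m)}k\Bigr)\frac{d^2\eps^p|w|^2}{4^j\beta^2}\Bigr)=\tO(N|w|^2\eps^{p-2}),
\]
where we used $1/\beta=\tO(1/\eps)$.

(c) Write $\sigma_i=\sigma_i(q')$, and let $\tilde\sigma_i$ be $\hat\sigma_i$ computed from the exact values of $g_i$. The numbers $\kappa(g_i(x_j)-g_i(\mu'))$ are independent centred Gaussians of variance $\sigma_i^2$. By (T2) in dimension one and a subGaussian tail bound, except with probability $\xi$, we have $|\tilde\sigma_i-\sigma_i|\le\sigma_i/(4L)$ for all $i$, and every average reading is within $\tau$ of its mean. Then $|\hat\sigma_i-\tilde\sigma_i|\le2\kappa\tau$. The coefficient $\bar b=(b_\ell+b_{\ell-1})/2\le1$ is at distance $1/(4L)$ from both $b_\ell$ and $b_{\ell-1}$, so
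\[
g_i(\mu')+b_\ell\sigma_i-3\kappa\tau\le\bar g_i(\mu')+\bar b\,\hat\sigma_i\le g_i(\mu')+b_{\ell-1}\sigma_i+3\kappa\tau .
\]
Since $3\kappa\tau=s_{\ell-1}/(2L)$, the claim follows. The scan lasts $\tO((1+m/k)/s_{\ell-1}^2)$ rounds.

(d) A draw fails with probability at most $\xi+Me^{-\kappa^2/8}\le2\xi$.

Every cut and scan uses at least one round, every sample in (b) is followed by a cut, and draws are played in the order generated. So only the first $T$ of each kind matter, and the total probability of failure is at most $5T\xi=\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blend}]
First note that (\ref{eq:invariant}) and $w_i\ge1/M$ imply $v_i^\ell(q')\le s_\ell\log(1+M)\le s_\ell\Lambda$. The ceilings in all cuts are valid by certification and Lemma~\ref{lem:routines}(d). We prove the rest by induction on $\ell$.

Let $\ell=0$. By Lemma~\ref{lem:fit}, $v_i^0(q')\le s_0$. Since $e^y-1\le2y$ on $[0,1]$, the same lemma gives
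\[
\sum_iw_i\bigl(e^{v_i^0(q')/s_0}-1\bigr)\le\frac{40\,\Ex_P(w)}{s_0}\le\frac{40(L+1)\beta}{s_0}=\frac{2^{-L}}3\le\gamma_0 .
\]
The leak and the width are bounded by Lemmas~\ref{lem:fit} and~\ref{lem:geometry}.

Let $\ell\ge1$, and write $s=s_{\ell-1}=2s_\ell$. The hypotheses hold for the first recursive call. So $q_1$ has leak at most $2^Le^{-4\Lambda}\le\xi$, and $\max_iv_i^{\ell-1}(q_1)\le s\Lambda$. As $b_{\ell-1}\ge1/2$, Lemma~\ref{lem:routines}(d) shows that the ceilings of the scan are valid. By Lemma~\ref{lem:routines}(c),
\begin{equation}\label{eq:weights}
|w'-w|\le\sum_iw_i\bigl(e^{v_i^{\ell-1}(q_1)/s}-1\bigr)\le\gamma_{\ell-1},
\qquad\text{and}\qquad
w_ie^{v_i^\ell(q_1)/s}\le e^{1/L}w_i' .
\end{equation}
We have $w'\ge w$. After $\Cover(w'-w)$, subadditivity gives $\Ex_P(w')\le(L-\ell+2)\beta$. So the hypotheses also hold for the second recursive call.

Put $y_i=v_i^\ell(q_1)/s$ and $z_i=v_i^\ell(q_2)/s$. Lemma~\ref{lem:average} and the convexity of $(\cdot)_+$ give $v_i^\ell(q_1\oplus q_2)/s_\ell\le y_i+z_i$. Using $v_i^\ell\le v_i^{\ell-1}$, (\ref{eq:weights}), and the invariant for both recursive calls,
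\[
\sum_iw_i\bigl(e^{y_i+z_i}-1\bigr)=\sum_iw_i\bigl(e^{y_i}-1\bigr)+\sum_iw_ie^{y_i}\bigl(e^{z_i}-1\bigr)\le\bigl(1+e^{1/L}\bigr)\gamma_{\ell-1}\le\gamma_\ell .
\]
This is (\ref{eq:invariant}). The bounds on leak and width follow from Lemma~\ref{lem:average}, because $P$ only shrinks.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coda}]
Consider a call of $\Refine$ with $(P,q)$ $\eps$-certified. After its first line, $f\le s_0\le d\eps/2$ on $P$. After its second, $\Ex_P(w)\le\beta$. Lemma~\ref{lem:blend} now applies with $\ell=L$. Since $b_L=1/2$, $s_L\Lambda\le\eps/2$ and $2^Le^{-4\Lambda}\le\xi$, the output is $\eps/2$-certified. By induction, all ceilings are valid, and a returned centre has $f(\mu)\le\eps_*$. Each ceiling is at least $\min(\eps,s_{L-1}\Lambda)>\eps/2>\eps_*/2$.

Suppose that $f(a^\dagger)\le0$ for some $a^\dagger\in\A$. Let $\eta$ be the smallest accuracy passed to $\Cut$, so that $1/\eta=\tO(\sqrt T)$. As $f$ is $1$-Lipschitz, Lemma~\ref{lem:routines}(a) shows that $P$ always contains $a^\dagger+(\eta/6)(\A-a^\dagger)$. This set has nonempty interior, so the run does not report infeasible.

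It remains to bound the cost of one call of $\Refine$. Its first cut, if made, has accuracy $d\eps/2$, and costs $\tO((1+m/k)\eps^{p-2})$. The squared masses passed to $\Cover$ sum to at most
\[
1+\sum_{\ell=1}^L2^{L-\ell}\gamma_{\ell-1}^2\le1+\sum_{\ell=1}^L2^{\ell-L-2}\le2,
\]
so these calls cost $\tO(N\eps^{p-2})$. The scans cost $\tO(1+m/k)\sum_{\ell=1}^L2^{L-\ell}s_{\ell-1}^{p-2}$. This sum is $L/(2s_L)=\tO(1/\eps)$ for $p=1$, and is at most $2^L=\tO(d)$ for $p=2$. Adding over the $O(\Lambda)$ calls, each of which has $\eps>\eps_*$, finishes the proof.
\end{proof}

\section{Regret and Risk Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
For $v\le1$ and $a\in\A$, we have $v-\theta_*^\top a\le2$ and $(\Phi_*a-\alpha)^i\le\Phi_*^i(a-a_*)\le2$. So every run of \coda\ meets the assumptions of \S\ref{sec:coda}. Work on the good event, which covers all runs at once.

The function $f_v(a)$ is jointly convex in $(v,a)$, and $1$-Lipschitz in $v$. Hence $h$ is convex and $1$-Lipschitz. By definition, $h(v)\le0$ if and only if $v\le v_*$. By Lemma~\ref{lem:coda}, the run at level $v-D$ either shows that $h(v-D)>\eps/2$, or returns $a$ with $f_{v-D}(a)\le3\eps/4$.

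We claim that each pass of the outer loop starts with $v\ge v_*$ and $f_v(a)\le\eps$, and tries only levels that are at least $v_*$. The first statement holds initially. Suppose that it holds at the start of a pass. The level with $D=0$ is at least $v_*$. If it is reported infeasible, then $h(v-\eps/2)\ge h(v)-\eps/2>0$. If a level with $D>0$ is reported infeasible, then
\[
h(v-2D)\ge2h(v-D)-h(v)>0 .
\]
In both cases the next level exceeds $v_*$. When a run returns a point, the first statement holds for the next pass. This proves the claim.

Since $v_*\ge-1$, a pass makes $O(\log(4/\eps))=O(\Lambda)$ runs. In a run at level $v'\ge v_*$, the shifted ceilings satisfy $f_{v'}(a_t)\le u_t$, so they bound both gap and violation. The original ceilings exceed $\eps/8$, so the shift multiplies them by at most five. A pass thus has $U_1=\tO(N/\eps)$ and $U_2=\tO(N+dm/k)$. There are $O(\Lambda)$ passes, each with $\eps>\sqrt{N/T}$. The final rounds have a valid ceiling of at most $\sqrt{N/T}$, and add at most $\sqrt{NT}$ to $U_1$ and $N$ to $U_2$.
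\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We first check the simulation. Consider a response with slope $\phi$, and let $B_j$ indicate that the extra play of $\asafe$ is made. Then
\[
Y_j-Y_j'=\rho\,\phi^\top x+\nu_j-B_j\nu_j'-\bigl(B_j-(1-\rho)\bigr)\phi^\top\asafe .
\]
By successive conditioning and Hoeffding's lemma, the error here is centred and subGaussian, with variance proxy at most $3$. So the simulated reading has mean $\phi^\top x$, and variance proxy at most $3/(n\rho^2)\le1$. There are at most $T$ simulated rounds, and Theorem~\ref{thm:soft} applies to them with probability at least $1-\delta/2$. On this event every play is safe, since each constraint at $\rho x+(1-\rho)\asafe$ exceeds its level by at most $\rho u-(1-\rho)\Gamma_0=0$.

Index simulated rounds by $t$, and let $\Delta_0=\Delta(\asafe)\in[0,2]$. A scaled play has gap at most $\rho_tu_t+(1-\rho_t)\Delta_0$. Summing over coin tosses, $\exp(\sum(B-2(1-\rho)))$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta/2$ there are at most $2\sum_tn_t(1-\rho_t)+\log(2/\delta)$ extra plays. Now $1-\rho_t=\rho_tu_t/\Gamma_0$ and $n_t\rho_t\le4(1+u_t/\Gamma_0)$. Therefore
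\[
\eff_T\le\Bigl(1+\frac{3\Delta_0}{\Gamma_0}\Bigr)\sum_tn_t\rho_tu_t+2\log\frac2\delta
\le24\,\ratio(\asafe)\sum_t\Bigl(u_t+\frac{u_t^2}{\Gamma_0}\Bigr)+2\log\frac2\delta,
\]
and Theorem~\ref{thm:soft} bounds the sum.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the following observation twice. Let $\eta=\frac12\sqrt{m/(kT)}$. On any instance, some constraint $i$ is read at most $kT/m$ times in expectation. Adding $\eta e_1$ to this row changes the law of the transcript by relative entropy at most $\eta^2kT/(2m)=1/8$, and hence by total variation at most $1/4$. Write $z_t$ for the first coordinate of $a_t$.

(a) Take $\theta_*=e_1$, $\Phi_*=0$ and $\alpha=0$. If $\sum_tz_t\le T/2$, then $\eff_T\ge T/2$ on this instance. Otherwise $\saf_T\ge\eta T/2$ on the modified instance, which is feasible. The two probabilities sum to at least $3/4$, which gives the bound $c\sqrt{mT/k}$. The bound $cd\sqrt T$ holds already when $\Phi_*=0$ \cite[Theorem 24.2]{LS20}.

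(b) Let $\A=\{(z,y)\in\R\times\R^{d-1}:0\le z\le1/2,\ \|y\|_\infty\le1/(2\sqrt d)\}$, $\theta_*=e_1$, and $\alpha^i=\Gamma$ for all $i$. The origin has margin $\Gamma$, and $\ratio(0)\le1+1/(2\Gamma)\le1/\Gamma$.

First let every row be $4\Gamma e_1$, so that $v_*=1/4$. On the modified instance, safety forces $z_t\le\Gamma/(4\Gamma+\eta)\le1/4-\eta/(20\Gamma)$ for all $t$, where we used $\eta\le\Gamma$. This event has probability at least $0.65$ on the original instance, and there it implies $\eff_T\ge\eta T/(20\Gamma)$. This gives the term $m/k$, which suffices if $d=1$.

For $d\ge2$, let the first row be $(4\Gamma,-\lambda\omega)$, with $\lambda=\frac15\sqrt{d/T}$ and $\omega$ uniform on $\{\pm1\}^{d-1}$. Let the other rows vanish. The assumption on $T$ gives $v_*=(\Gamma+\lambda(d-1)/(2\sqrt d))/(4\Gamma)\le1/2$. A safe action $(z,y)$ has $z\le(\Gamma+\lambda\omega^\top y)/(4\Gamma)$, so its gap is at least $\lambda/(8\Gamma\sqrt d)$ times the number of $j$ with $\omega_jy_j\le0$. Flipping one sign of $\omega$ changes the transcript by relative entropy at most $T\lambda^2/(2d)=1/50$, and so by total variation at most $0.1$. The fraction of pairs $(t,j)$ with $\omega_jy_{t,j}\le0$ thus has expectation at least $0.45$, of which at least $0.35$ comes from the event $\saf_T=0$. Hence $\E\eff_T\ge0.35(d-1)T\lambda/(8\Gamma\sqrt d)\ge cd\sqrt T/\Gamma$.
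\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
The domain will have $m$ separated blocks, each governed by its own constraint. Only one block contains a feasible point, and recognising it requires learning much of the corresponding row. Put
\[
n=\lfloor d/2\rfloor,\qquad K=\lceil e^{n/200}\rceil,\qquad B=e^{n/800},\qquad n_0=\lceil20kT/m\rceil,\qquad \sigma^2=\frac n{10^4n_0}.
\]
Since $n_0\ge n^2$, we have $\sigma\sqrt n\le1/100$. Let $\gamma$ be the standard Gaussian law on $\R^n$.

\emph{The instances.} As $m\le e^{cd}$, there are unit vectors $x_1,\dots,x_m\in\R^n$ with pairwise inner products at most $1/2$. Fix $z_1,\dots,z_K\in\R^n$, with norms in $[\sqrt n/2,2\sqrt n]$, whose empirical measure is within $0.01/B$ of $\gamma$ on every superlevel set of a quadratic polynomial. These sets have VC dimension $O(n^2)$, so by (T4) independent Gaussian vectors have both properties with positive probability when $n$ is large. Let $y_r=z_r/\|z_r\|$, and
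\[
\A=\{(x_j,y_r)/2:\ j\le m,\ r\le K\}.
\]
Block $j$ consists of the actions with first part $x_j/2$. Let $\theta_*=0$. For $\zeta_1,\dots,\zeta_m\in\R^n$, let $\Phi_*^i=(x_i/2,-2\sigma\zeta_i)$ and $\alpha^i=1/4-\sigma\sqrt n/2$. At the action $(x,y)/2$, constraint $i$ exceeds its level by
\[
\tfrac14(x_i^\top x-1)+\sigma\bigl(\sqrt n/2-\zeta_i^\top y\bigr).
\]
If $\|\zeta_i\|\le2\sqrt n$, then this row has norm at most one, and is satisfied outside block $i$.

Let $Q$ be the law of the interaction when the $\zeta_i$ are independent with law $\gamma$. This is only a reference law, and its instances need not be feasible. Choose $j$ such that, in expectation under $Q$, row $j$ is read at most $2kT/m$ times and block $j$ is played at most $2T/m$ times. Let $F$ be the event that row $j$ is read fewer than $n_0$ times and block $j$ is played at most $T/2$ times. By Markov's inequality and $m\ge40$, $Q(F)\ge0.8$. Let $Q'$ be the same law, except that $\zeta_j$ is uniform on $\{z_1,\dots,z_K\}$.

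\emph{The change of measure.} Let $\mathcal T$ be the transcript stopped at the $n_0$th reading of row $j$, or at the horizon if that comes first. It determines $F$. Under $Q$, the law of $\zeta_j$ given $\mathcal T$ is Gaussian, with precision $I+\sigma^2\sum yy^\top$, the sum being over the readings of row $j$. Its density $\varrho$ with respect to $\gamma$ is the exponential of a quadratic polynomial, and
\[
\E_Q\log\varrho(\zeta_j)=\tfrac12\,\E_Q\log\det\Bigl(I+\sigma^2\sum yy^\top\Bigr)\le n_0\sigma^2/2 .
\]
The negative part of $\log\varrho(\zeta_j)$ has mean at most one, since $t\log(1/t)\le1$. So for large $n$,
\[
Q\bigl(\varrho(\zeta_j)>B\bigr)\le\frac{n_0\sigma^2/2+1}{\log B}\le0.05 .
\]
By Bayes' rule, the likelihood ratio of $Q'$ to $Q$ on $\mathcal T$ is $Z=K^{-1}\sum_r\varrho(z_r)$. Write $\min(\varrho,B)=\int_0^B\mathbf 1\{\varrho>t\}\,dt$. Our choice of the $z_r$ works for all quadratics at once, so for every transcript
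\[
Z\ge\int\min(\varrho,B)\,d\gamma-0.01\ge Q\bigl(\varrho(\zeta_j)\le B\mid\mathcal T\bigr)-0.01 .
\]
The total variation between the two laws of $\mathcal T$ is therefore $\E_Q(1-Z)_+\le0.06$, and $Q'(F)\ge0.74$.

\emph{Conclusion.} Let $E$ be the event that every $i\ne j$ has $\|\zeta_i\|\le2\sqrt n$ and $\max_r\zeta_i^\top y_r\le\sqrt n/4$. It fails with probability at most $me^{-n/2}+mKe^{-n/32}\le0.04$. Under $Q'$, every instance in $E$ meets the norm bounds. It is also feasible, since if $\zeta_j=z_r$, then $(x_j,y_r)/2$ satisfies all constraints. On such an instance, any action in a block $i\ne j$ violates constraint $i$ by at least $\sigma\sqrt n/4$. As $Q'(E\cap F)\ge0.7$, some instance in $E$ gives $F$ probability at least $0.7$. For this instance,
\[
\E\saf_T\ge0.7\cdot\frac T2\cdot\frac{\sigma\sqrt n}4=\frac{0.7\,nT}{800\sqrt{n_0}}\ge c\,d\sqrt{mT/k}.\qedhere
\]
\end{proof}

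\end{document}
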